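# Dimension-free error bounds for monitoring dependent functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the accuracy of CUSUM monitoring procedures that use Hilbert space valued observations without dimension reduction. For weakly dependent Bernoulli shifts, the false alarm probability is shown to differ from its Brownian limit by at most $CM^Cm^{-1/2}$. Here $m$ is the size of the calibration sample and $M$ measures tails and memory. Under exponential tails and geometrically decaying dependence, the rate is $m^{-1/2}$ up to logarithms, and the exponent is optimal. The bound covers open-end and closed-end procedures with power-type thresholds, at levels bounded away from one and for horizons of order at least $m$. Its only spectral condition is a lower bound on the largest eigenvalue of the long-run covariance operator. It therefore holds uniformly over a class in which the partial sums themselves admit no uniform Gaussian approximation. For functional linear models we obtain a projection-free monitor with estimated critical values and the same accuracy. By contrast, the monitor based on principal components can have a false alarm probability close to one when eigenvalues are nearly tied.

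## 1 Introduction

Consider the functional linear model
$$Y_k=\Psi_kX_k+\varepsilon_k,\qquad k\ge1,\tag{1.1}$$
where $X_k,Y_k,\varepsilon_k$ are serially dependent random elements of $L^2[0,1]$ and the $\Psi_k$ are bounded operators. The first $m$ operators are known to equal some $\Psi$. As further curves arrive, one tests
$$H_0:\ \Psi_k=\Psi\text{ for all }k$$
against the alternative $H_A$ that $\Psi_k$ switches to $\Psi^*\ne\Psi$ at time $m+k^*$.

Aue, Hörmann, Horváth, and Hušková (2014) treated this problem in the framework of Chu, Stinchcombe, and White (1996). They project predictors and responses on fixed numbers of principal components and derive the Brownian limit of the resulting detector. Their theory needs separated eigenvalues and concerns finitely many coefficients of $\Psi$. It gives no rate, and in their simulations the thresholds are inflated by 20 to 40 percent to hold the level.

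The object of interest is the whole operator, and it can be monitored through a Hilbert space norm. Detectors of this kind are now common; see Aue, Rice, and Sönmez (2018) for retrospective tests, and Kutta and Kokoszka (2025), Boniece, Horváth, and Trapani (2026), and Zhang, Kutta, and Shao (2026) for sequential ones. Forcina, Lepore, and Paynabar (2026) give a control chart for functional regression with independent observations. This raises a basic question: how much accuracy in the false alarm probability is lost by working in infinite dimensions?

We show that, for light tails and short memory, at most logarithmic factors are lost. The error is of order $m^{-1/2}(\log m)^C$, whatever the dimension and whatever the spacing or decay of the eigenvalues, provided the largest one is bounded below. This remains true when the critical value is estimated.

For independent real summands, the rate $m^{-1/2}$ in boundary crossing problems is due to Nagaev (1970). Correction terms were obtained by Siegmund (1979), Keener (2013), and Denisov, Tarasov, and Wachtel (2026), and for Euler schemes in fixed dimension by Gobet and Menozzi (2010). Under dependence, the usual tool is strong approximation (Berkes, Liu, and Wu (2014); Karmakar and Wu (2020)). In Hilbert space its accuracy depends on the decay of the eigenvalues (Götze and Zaitsev (2011)) and can be arbitrarily poor (Senatov (1981)). Smoothing the norm, as in Kuelbs and Kurtz (1974), gives slower powers of $m$. The rate $m^{-1/2}$ is known for the norm of a *single* Hilbert space valued sum (Yurinskii (1982); see Jirak (2018) for dependent data). We know of no earlier bound of order $m^{-1/2+o(1)}$ for a supremum over time in this generality, even for independent bounded summands.

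We evaluate the Brownian exit probability along the observed path, as Gobet and Menozzi (2010) and Keener (2013) do. Dependence is handled by correctors in the manner of Gordin (1969) and Kushner (1984). The main step is to bound the derivatives of the exit probability independently of the dimension and of the small eigenvalues. For this we adapt the boundary technique of Caffarelli, Nirenberg, and Spruck (1984) and localize it along Brownian paths. Noncharacteristic boundaries have a long history in the theory of degenerate equations; see Kohn and Nirenberg (1967).

Section 2 states the general bound and Section 3 applies it to (1.1). Section 4 discusses sharpness and compares with principal components. Section 5 contains the analytic estimates and Section 6 the remaining proofs.

We write $|\cdot|$ for Hilbert space norms, including the Hilbert–Schmidt norm, and $\nu_p(U)=(E|U|^p)^{1/p}$. The operator $y\otimes x$ maps $v$ to $\langle x,v\rangle y$. The processes $B_1,B_2,\dots$ are independent standard Brownian motions.

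## 2 Boundary crossing in the dependent setting

Let $(U_k\colon k\in\mathbb Z)$ take values in a separable Hilbert space.

**Assumption 2.1.** *$U_k=F(\omega_k,\omega_{k-1},\dots)$ with independent, identically distributed innovations $\omega_k$, and*
$$\nu_2(U_0)+\sum_{\ell\ge1}\nu_2\big(U_0-U_0^{(\ell)}\big)<\infty.$$
*Here $U_0^{(\ell)}$ is obtained by replacing $\omega_{-\ell},\omega_{-\ell-1},\dots$ with independent copies.*

The long-run covariance operator $\Omega=\sum_{j\in\mathbb Z}\operatorname{Cov}(U_0,U_j)$ is then of trace class. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. For $m\ge3$, let $M_m$ be the smallest integer $M\ge(\log m)^2$ such that
$$\nu_2\big(U_01\{|U_0|>M\}\big)+\sum_{\ell\ge M}\nu_2\big(U_0-U_0^{(\ell)}\big)\le m^{-2}.\tag{2.1}$$

Fix $\gamma<1/2$ and put
$$\Gamma_\ell=\sum_{k=m+1}^{m+\ell}U_k-\frac\ell m\sum_{k=1}^mU_k,\qquad f(t)=(1+t)^2\Big(\frac t{1+t}\Big)^{2\gamma}.$$
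An alarm is raised at the first $\ell\le mT$ with $|\Gamma_\ell|^2>cmf(\ell/m)$. The case $T=\infty$ is the open-end procedure. The relevant statistic and its limit are
$$R_{m,T}=\sup_{1\le\ell\le mT}\frac{|\Gamma_\ell|^2}{mf(\ell/m)},\qquad R_T=\sup_{0<x\le x_T}x^{-2\gamma}\sum_i\lambda_iB_i^2(x),\tag{2.2}$$
where $x_T=T/(1+T)$ and $x_\infty=1$.

**Theorem 2.1.** *For $\gamma<1/2$ and $\eta\in(0,1)$ there is $C=C(\gamma,\eta)$ with the following property. If Assumption 2.1 holds, $\lambda_1\ge\eta$, $T\in[\eta,\infty]$, and $P(R_T\le c)\ge\eta$, then for all $m\ge3$,*
$$\big|P(R_{m,T}>c)-P(R_T>c)\big|\le\frac{CM_m^C}{\sqrt m}.$$

No density or Cramér condition is imposed. Inspection of (2.1) gives the following rates.

**Corollary 2.1.** *Let the conditions of Theorem 2.1 hold.*

*(i) If $E\exp(a|U_0|)<\infty$ for some $a>0$ and $\nu_2(U_0-U_0^{(\ell)})$ decays geometrically, then $M_m=O((\log m)^2)$. The error is $O(m^{-1/2}(\log m)^{2C})$.*

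*(ii) If $\nu_\mu(U_0)<\infty$ and $\nu_2(U_0-U_0^{(\ell)})=O(\ell^{-\kappa})$ with $\mu>2$ and $\kappa>1$, the error is $O(m^{-1/2+Cr})$, where $r=\max\{4/(\mu-2),2/(\kappa-1)\}$.*

The choice of $U_k$ is free. Curves, their tensor squares, and kernel embeddings lead to monitors for means, second-moment operators, and distributions.

## 3 Functional monitoring

We return to (1.1). Let $\hat C_X$ and $\hat C_{YX}$ be the calibration averages of $X_k\otimes X_k$ and $Y_k\otimes X_k$, with expectations $C_X$ and $C_{YX}$. For a fixed $\varrho>0$, set
$$\hat\Psi=\hat C_{YX}(\hat C_X+\varrho I)^{-1},\qquad\hat U_k=(Y_k-\hat\Psi X_k)\otimes X_k.$$
The population versions are $\Psi_\varrho=C_{YX}(C_X+\varrho I)^{-1}$ and $U_k=(Y_k-\Psi_\varrho X_k)\otimes X_k$. The ridge estimator is biased, but its bias cancels in the CUSUM. Aue et al. (2014) exploit a similar cancellation.

Let $\hat R_{m,T}$ be the statistic (2.2) computed from the $\hat U_k$. Let $\hat\Omega$ be the sum, over lags $|j|\le b$, of the centered sample autocovariance operators of $\hat U_1,\dots,\hat U_m$. Let $\hat c$ be the $(1-\alpha)$-quantile of $R_T$ when the $\lambda_i$ are replaced by the eigenvalues of $\hat\Omega$. Negative eigenvalues are retained, so that the trace is preserved.

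**Theorem 3.1.** *Let $H_0$ hold. Suppose that $(X_k\otimes X_k,Y_k\otimes X_k)$ satisfies Assumption 2.1, and define $M_m$ from this sequence. Suppose also that the long-run covariance operator of $(U_k)$ has $\lambda_1\ge\eta$. Then, for $b\ge M_m$, $T\in[\eta,\infty]$, and $0<\alpha\le1-\eta$,*
$$\big|P(\hat R_{m,T}>\hat c)-\alpha\big|\le\frac{Cb^C}{\sqrt m},\qquad C=C(\gamma,\eta,\varrho).$$

For a stable Gaussian functional autoregression, for example, $b=\lceil(\log m)^3\rceil$ gives an error of order $m^{-1/2}$ times a power of $\log m$. The next result shows that the procedure detects every fixed change that alters the regression function $\Psi X_k$.

**Theorem 3.2.** *Let $(X_k,\varepsilon_k)$ be a fixed stationary ergodic sequence, and let the pre-change model satisfy the conditions of Theorem 3.1 with $b=m^{o(1)}$. If $H_A$ holds with $(\Psi^*-\Psi)C_X\ne0$ and $k^*\le t_1m$ for some $t_1<T$, then $P(\hat R_{m,T}>\hat c)\to1$.*

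## 4 Sharpness and comparisons

### 4.1 The exponent

**Proposition 4.1.** *Let the $U_k$ be independent standard normal variables, $\gamma=0$, and $T=1$. For every $c>0$,*
$$\liminf_{m\to\infty}\sqrt m\,\{P(R_T>c)-P(R_{m,T}>c)\}>0.$$

### 4.2 Strong approximations

Theorem 2.1 cannot be obtained by approximating the partial sums in norm. Let $e_0,\dots,e_n$ be orthonormal, and take independent $U_k=\pm e_0\pm e_{J_k}$ with fair signs and $J_k$ uniform on $\{1,\dots,n\}$. Then $\lambda_1=1$ and $M_m=\lceil(\log m)^2\rceil$, so the theorem applies uniformly in $n$. The vector $m^{-1/2}\sum_{k\le m}U_k$ has at most $m+1$ nonzero coordinates. As $n\to\infty$, the distance of its Gaussian counterpart from all such vectors tends to one in probability.

### 4.3 Principal components

**Proposition 4.2.** *Consider the procedure of Aue et al. (2014) with one component for each of $X$ and $Y$, the lag-zero variance estimator, and any fixed threshold and horizon. For every $\epsilon>0$ there is a sequence of null models with independent Gaussian observations such that its false alarm probability has lower limit at least $1-\epsilon$. Each model satisfies their eigenvalue condition. Along the same sequence, Theorem 3.1 applies with $\lambda_1\ge1$ and $M_m=O((\log m)^2)$.*

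This does not contradict their theorem, which concerns a fixed model.

### 4.4 Conclusions

Dimension reduction is not needed for a nearly optimal Brownian approximation, and estimated projections can destroy uniform validity. Our results have limitations. The exponent $C$ is not made explicit, so the bounds describe rates and give no numerical guarantee at moderate $m$. Corollary 2.1(ii) is informative only for large $\mu$ and $\kappa$. We have not determined whether the logarithms in part (i) can be removed.

## 5 Exit probabilities in arbitrary dimension

The following conventions apply to this section and to the proofs of Theorems 2.1 and 3.1. Let $M\ge(\log m)^2$ be an integer and $h=m^{-1/2}$.

- $A\lesssim B$ and $A=O(B)$ mean $|A|\le CM^CB$, where $C$ depends only on $\gamma,\eta,\varrho$. It never depends on the dimension.
- We may assume that $m$ is large and that any given power of $M$ is less than $\sqrt m$. Otherwise the theorems are trivial.
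- A quantity is *negligible* if it is at most $C_Am^{-A}$ for every $A$.
- Derivatives are measured by their operator norms as multilinear forms. A function is *tame* if it and its derivatives up to a sufficiently high absolute order are $\lesssim1$. Every step below uses a bounded number of derivatives.

Let $\chi$ be a smooth cutoff equal to one on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Let $\psi$ be smooth, odd, and nondecreasing, with $\psi(r)=r$ on $[-1,1]$ and $\psi$ constant on $[2,\infty)$.

Let $W$ be a Brownian motion in a Euclidean space, with positive definite covariance $\Omega$ and $\operatorname{tr}\Omega\lesssim1$. Put
$$\mathcal A=\partial_t+\tfrac12\operatorname{tr}(\Omega\nabla^2),\qquad D_j\varphi=\max_{2i+l=j}|\partial_t^i\nabla^l\varphi|.$$
If $\beta$ and $\beta'$ are tame, then so are $\mathcal A\beta$ and $\langle\Omega\nabla\beta,\nabla\beta'\rangle$.

### 5.1 The singularity at the horizon

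Let $s\in(0,1]$ denote the time left until the horizon. Call a tame function $d(t,x)$ a *normalized distance* if
$$\langle\Omega\nabla d,\nabla d\rangle=1+\beta_1d\quad\text{with $\beta_1$ tame}.\tag{5.1}$$
We shall establish bounds of the form
$$D_j\varphi\lesssim1+s^{(1-j)/2}\pi\quad(1\le j\le4),\qquad\pi=\frac1{\sqrt s\,(1+d^2/s)}.\tag{5.2}$$

Set $I_0(s,d)=P(B_1(s)>d)$ and $I_l(s,d)=E(B_1(s)-d)_+^l/l!$ for $l\ge1$. Extend to $l<0$ by $I_{l-1}=-\partial_dI_l$. A *term of order $i+l$* is a function $\beta d^iI_l(s,d)$ with $i\ge0$ and $\beta$ tame.

On $\{d\ge0\}$, the function $d^iI_l$ is $s^{(i+l)/2}$ times a rapidly decreasing smooth function of $d/\sqrt s$. On $\{d\le0\}$ the same holds after subtracting a polynomial in $(s,d)$. Hence terms of nonnegative order are bounded and satisfy (5.2). Terms of high order are tame up to $s=0$, and on $\{d\ge0\}$ they vanish to high order at $s=0$.

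**Lemma 5.1.** *Let $\beta_0$ be tame, let $d$ be a normalized distance near its support, and fix $N$. There is a function $P_0$, equal to $\beta_0I_0$ plus terms of positive order, such that $\mathcal AP_0$ is a sum of terms of order at least $N$. All coefficients vanish off the support of $\beta_0$. One can also arrange either of the following:*

*(a) $P_0=\beta_0/2$ on $\{d=0\}$;*

*(b) $P_0\to\beta_01\{d<0\}$ as $s\downarrow0$, for $d\ne0$.*

*Proof.* For $F=d^iI_l$, (5.1) gives
$$\mathcal A(\beta F)=\beta\big(-F_s+\tfrac12F_{dd}\big)+\tfrac12\beta\beta_1dF_{dd}+\big(\beta\mathcal Ad+\langle\Omega\nabla\beta,\nabla d\rangle\big)F_d+(\mathcal A\beta)F.$$
The first summand has order $i+l-2$ and the others have higher order. Moreover,
$$-F_s+\tfrac12F_{dd}=-i\,d^{i-1}I_{l-1}+\tfrac12i(i-1)d^{i-2}I_l.$$
By induction on the power of $d$, every monomial of order $j$ is the image under $-\partial_s+\frac12\partial_d^2$ of a combination of monomials of order $j+2$ with $i\ge1$.

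The terms of $\mathcal A(\beta_0I_0)$ have order at least $-1$. Cancel those of orders $-1,0,\dots,N-1$ in turn. Every correction contains a factor $d$, which gives (a).

At $s=0$, a correction $d^iI_l$ is a constant multiple of $I_{i+l}$. Subtracting that multiple at each stage leaves its image under $-\partial_s+\frac12\partial_d^2$ unchanged and gives (b). □

### 5.2 The derivative estimate

Let $\eta\le T\le m$ and write $L=1+t$. Functions may now depend on a Euclidean parameter $\zeta$ in an open set. At time $t$, measure a direction $k=(k_t,k_x,k_\zeta)$ by
$$|k|_t^2=k_t^2/L^2+|k_x|^2/L+|k_\zeta|^2.$$
Let $[\varphi]_j$ be the largest norm, in this metric, of the derivatives of $\varphi$ in $(t,x,\zeta)$ of orders $0,\dots,j$.

Suppose that one coordinate $x_0$ of $W$ is a standard Brownian motion independent of the others. Let
$$G=G_0+x_0/m,$$
where $G_0$ is smooth and does not depend on $x_0$. Assume that $[G_0]_J\le m^C$ everywhere, for a large absolute $J$. Put $a=L\langle\Omega\nabla G,\nabla G\rangle$, so that $a\ge m^{-2}$. On $\{G\le0\}$ define
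$$u(t,x,\zeta)=P\{G(t+r,x+W(r),\zeta)\ge0\text{ for some }r\le T-t\}.$$

Fix $\zeta$ and a number $K$ with $1\le K\lesssim1$. A point $(t,x)$ with $0\le t\le T$ is *regular* if
$$[G]_J\le K\qquad\text{and}\qquad\max(a,|G|)\ge1/K.$$
It is *safe* if, outside an event of negligible probability, all points within distance $1/K$ of the path $(t+r,x+W(r))$, $r\le T-t$, are regular. Distances are taken in the metric above.

In *terminal units*, time is divided by $1+T$ and space by $\sqrt{1+T}$. In these units, for $t\ge T/4$, define
$$d=-\psi(G)\big\{\langle\Omega\nabla G,\nabla G\rangle+1-\chi(KG)\big\}^{-1/2}.$$
This is a normalized distance at regular points. For $|G|<1/(2K)$, (5.1) follows by differentiation. Elsewhere $|d|\gtrsim1$, and one can divide by $d$.

**Proposition 5.1.** *Fix $j_0\ge4$ and let $J$ be large enough. At safe points with $G\le0$, we have $[u]_{j_0}\lesssim1$ if $t\le3T/4$. If $T/2\le t<T$, then $u$ satisfies (5.2) in terminal units.*

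*Proof.* **Step 1: removing the singularity.** Take $P_0$ from Lemma 5.1(a) with $\beta_0=2$. The construction is algebraic and makes sense everywhere. Its coefficients are tame at regular points, and they and their derivatives are at most $m^C$ at all points.

Let $u_0=1+\chi_1(t)(P_0-1)$, where $\chi_1$ rises smoothly from zero at $T/4$ to one at $T/2$. Put $g=\mathcal Au_0$. For large $N$, the function $g$ vanishes to high order at $t=T$ on $\{G\le0\}$. Also, $[g]_{j_0}\lesssim1/(1+T)$ at regular points, and $[g]_{j_0}\le m^C$ everywhere.

Let $v$ be the bounded solution of $\mathcal Av=-g$ in $\{G<0\}$, with $v=0$ on $\{G=0\}$ and at $t=T$. The substitution $x_0\mapsto x_0+mG_0$ turns this into a uniformly parabolic problem in a half-space, with bounded coefficients depending smoothly on $(t,x,\zeta)$. By Schauder theory (Ladyženskaja, Solonnikov, and Ural'ceva (1968), Chapter IV), $v$ has bounded continuous derivatives up to order $j_0+2$ on the closed domain, and they vanish at $t=T$. We use this fact only qualitatively, since its constants depend on the dimension and on $\Omega^{-1}$.

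Itô's formula gives $u=u_0+v$. It remains to prove $[v]_{j_0}\lesssim1$ at safe points.

**Step 2: a boundary estimate.** Let $y_1=(t_1,x_1)$ satisfy $G=0$ and $t_1<T$. Rescale time by $1+t_1$ and space by $\sqrt{1+t_1}$. Suppose that every point of
$$Q=\{t_1\le t\le t_1+r,\ |x-x_1|\le r\},$$
truncated at the horizon, is regular. Here $r\gtrsim1$ is small, and in particular $r\le1/(8MK)$.

Let $n=\nabla G/|\nabla G|$ at $y_1$. If $r$ is small enough, then $|G|<1/K$, $\langle\Omega\nabla G,\nabla G\rangle\gtrsim1$, and $\partial_nG\gtrsim1$ on $Q$. Put $A_j=1+\sup_{Q\cap\{G\le0\}}[v]_j$. We claim that there are $K_1\lesssim1$ and $\delta_0\gtrsim1$ such that
$$[v]_j(y_1)\le K_1(\delta A_j+A_{j-1}/\delta),\qquad1\le j\le j_0,\quad0<\delta\le\delta_0.\tag{5.3}$$

For a unit direction $k$ in $(t,x,\zeta)$, the vector field
$$V_k=\partial_k-(\partial_kG/\partial_nG)\,\partial_n$$
is tangent to $\{G=0\}$. Hence $\tilde v=V_{k_1}\cdots V_{k_{j-1}}v$ vanishes there. It is a sum of boundedly many directional derivatives of $v$ of order at most $j-1$, with tame coefficients. Since $\mathcal A$ commutes with directional derivatives, we have $|\tilde v|\le A\lesssim A_{j-1}$ and $|\mathcal A\tilde v|\lesssim A_j$.

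Write $\rho=-G$. On $Q\cap\{0\le\rho\le\delta\}$ consider
$$\Theta=\Lambda\Big(\rho-\frac{\rho^2}{2\delta}\Big)+A\Big(\frac{|x-x_1|^2}{r^2}+\frac{t-t_1}r\Big).$$
Applied to the first bracket, $\mathcal A$ gives
$$(1-\rho/\delta)\mathcal A\rho-\langle\Omega\nabla G,\nabla G\rangle/(2\delta).$$
For $\delta\le\delta_0$ this is negative and of size $\gtrsim1/\delta$. Applied to the second bracket, $\mathcal A$ gives $\operatorname{tr}\Omega/r^2+1/r\lesssim1$. We can therefore choose $2A/\delta\le\Lambda\lesssim\delta A_j+A_{j-1}/\delta$ so that $\mathcal A\Theta\le-|\mathcal A\tilde v|$.

On the lateral and terminal boundaries of this region, $\Theta\ge|\tilde v|$. The maximum principle extends the inequality to the whole region. As $\Theta(y_1)=0$, we get $|\partial_n\tilde v(y_1)|\lesssim\Lambda$.

Write $v^{(j)}$ for the $j$th derivative at $y_1$, and take the $k_i$ tangent at $y_1$. Then $\partial_n\tilde v(y_1)$ equals $v^{(j)}[n,k_1,\dots,k_{j-1}]$ up to derivatives of lower order. Similarly, $V_{k_1}\cdots V_{k_j}v(y_1)=0$ bounds $v^{(j)}[k_1,\dots,k_j]$ by lower derivatives. This proves the bound in (5.3) when at most one argument is $n$ and the others are tangent.

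For the remaining components we use the equation. With $(\lambda_i,e_i)$ the eigenpairs of $\Omega$,
$$\sum_i\lambda_iv^{(j)}[e_i,e_i,\cdot\,]=-2(g+\partial_tv)^{(j-2)}[\,\cdot\,]=O(A_{j-1}).$$
Split each $e_i$ into $\langle e_i,n\rangle n$ and a tangent vector. The coefficient of $v^{(j)}[n,n,\cdot\,]$ is $\langle\Omega n,n\rangle\gtrsim1$. All other terms have fewer arguments equal to $n$, and their total weight is at most $3\operatorname{tr}\Omega$. Induction on the number of such arguments, and on $j$, proves (5.3).

Now take $\delta=\min\{\delta_0,1/(8j_0K_1)\}$ and $H=\sum_{j=0}^{j_0}\delta^{2j}[v]_j$. Since $v(y_1)=0$, (5.3) yields
$$H(y_1)\le\tfrac14\Big(1+\sup_{Q\cap\{G\le0\}}H\Big).\tag{5.4}$$

**Step 3: the interior.** Let $Y$ be the space-time Brownian motion started at $y$, and let $\sigma$ be its exit time from $\{G<0,\ t<T\}$. Apply Itô's formula to each directional derivative of $v$. Because $|k|_t$ is nonincreasing in $t$,
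$$H(y)\le EH(Y_\sigma)+(j_0+1)E\int_0^\sigma[g]_{j_0}(Y_{r'})\,dr'.\tag{5.5}$$
Recall that $H=0$ at time $T$.

Step 2 applies at every boundary point if its bounds are replaced by powers of $m$, because $a\ge m^{-2}$. For the corresponding $H$, (5.4) and (5.5) give $\sup H\le\frac14\sup H+m^C$. The supremum is finite by Step 1. Thus $[v]_{j_0}\le m^C$ everywhere, with a larger $C$.

**Step 4: localization.** Return to the original $H$, and start $Y$ at a safe point $y$. When it reaches $\{G=0\}$, move it to a point of $Q\cap\{G\le0\}$ at which $H$ is at least half of its supremum. Continue with the remaining Brownian increments. Stop after $M$ moves or at time $T$.

Since $r\le1/(8MK)$ and $|k|_t$ is nonincreasing, the modified path and all its cylinders $Q$ stay within distance $1/K$ of the original path. Outside a negligible event, they therefore consist of regular points. Alternate (5.5) and (5.4), and use the bound from Step 3 on the exceptional event. This gives
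$$H(y)\lesssim\sum_{i<M}2^{-i}+m^C\big(2^{-M}+\text{negligible}\big)\lesssim1.$$
As $\delta\gtrsim1$, the proof is complete. □

## 6 Proofs

We begin with two properties of the limit distribution.

**Lemma 6.1.** *(i) For a summable real sequence $(\delta_i)$, outside a negligible event,*
$$\sup_{0<x\le1}x^{-2\gamma}\Big|\sum_i\delta_iB_i^2(x)\Big|\lesssim\Big|\sum_i\delta_i\Big|+\Big(\sum_i\delta_i^2\Big)^{1/2}.$$
*(ii) Let $\lambda_1\ge\eta$, $\operatorname{tr}\Omega\lesssim1$, $T\ge\eta$, and $F(c):=P(R_T\le c)\ge\eta$. Then $c$ is bounded below by a positive constant. For some $\epsilon\gtrsim1$, $F$ has Lipschitz constant $\lesssim1$ on $[c-\epsilon,\infty)$.*

*Proof.* (i) The martingale $\sum\delta_i(B_i^2(x)-x)$ has $L^p$ norm at most $Cpx(\sum\delta_i^2)^{1/2}$. Apply Doob's inequality on dyadic intervals and sum, using $2\gamma<1$. Then use Markov's inequality with $p=M$.

(ii) The lower bound on $c$ follows from $R_T\ge\lambda_1x_T^{-2\gamma}B_1^2(x_T)$. By (i) and scaling, there is $x_*\gtrsim1$ such that the supremum over $x\le x_*$ is below $c/2$ outside a negligible event. Condition on $B_2,B_3,\dots$ and on the bridge of $B_1$ over $[0,x_T]$. The supremum over $[x_*,x_T]$ is then a strongly convex function of $B_1(x_T)$, with modulus $\gtrsim1$. It thus falls in an interval of length $2\epsilon$ with probability $\lesssim\sqrt\epsilon$.

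Consequently $F(c-2\epsilon)\ge\eta/2$ for some $\epsilon\gtrsim1$. The function $r\mapsto F(r^2)$ is log-concave, because $\sqrt{R_T}$ is a seminorm of a Gaussian process. Hence $F'\le\log(2/\eta)/\epsilon$ almost everywhere on $[c-\epsilon,\infty)$. □

In the next three lemmas, $(\xi_k)$ is a centered stationary sequence in a Euclidean space. Each $\xi_k$ is a fixed function of $\omega_k,\dots,\omega_{k-M+1}$, with $|\xi_k|\le A\lesssim1$, and the long-run covariance $\Omega$ is positive definite. At the grid times $t_k=kh^2$, put
$$z=h\sum_{i=1}^m\xi_i,\qquad S(t_k)=h\sum_{i=1}^k\xi_{m+i}.$$
Let $Z\sim N(0,\Omega)$ be independent of $W$. Splitting the indices into $M$ residue classes and applying the Hoeffding inequality in Hilbert space (Pinelis (1994), Theorem 3.5) gives
$$P\Big(\max_{k\le n}|\xi_1+\dots+\xi_k|>xMA\sqrt n\Big)\le2Me^{-x^2/2}.\tag{6.1}$$
The *$k$th box* is $[t_k,t_{k+1}]\times\{x\colon|x-S(t_k)|\le Ah\}$. Let $\mathcal F_k=\sigma(\omega_i\colon i\le m+k)$.

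**Lemma 6.2.** *There are adapted vectors $r_k$ and matrices $q_k$, with $|r_k|\lesssim1$ and $q_k$ of trace norm $\lesssim1$, with the following property. For smooth $\varphi$, the process*
$$\Phi_k=\big(\varphi+h\langle\nabla\varphi,r_k\rangle+h^2\langle\nabla^2\varphi,q_k\rangle\big)(t_k,S(t_k))$$
*satisfies*
$$E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]=h^2\mathcal A\varphi(t_k,S(t_k))+O(h^3D_3\varphi+h^4D_4\varphi),$$
*where the remainder is maximized over the $k$th box. In particular, for tame $F$ and grid times $t\lesssim1$,*
$$|EF(z,S(t))-EF(Z,W(t))|\lesssim h.\tag{6.2}$$

*Proof.* Set
$$r_k=\sum_{j\ge1}E[\xi_{m+k+j}\mid\mathcal F_k],\qquad N_k=\tfrac12\xi_{m+k}\otimes\xi_{m+k}+\xi_{m+k}\otimes r_k,$$
and $q_k=\sum_{j\ge1}E[N_{k+j}-EN_0\mid\mathcal F_k]$. Each sum has fewer than $M$ nonzero terms. Moreover,
$$E[\xi_{m+k+1}+r_{k+1}-r_k\mid\mathcal F_k]=0,\qquad E[N_{k+1}+q_{k+1}-q_k\mid\mathcal F_k]=EN_0,$$
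and the symmetric part of $EN_0$ is $\Omega/2$. Taylor expansion of $\Phi_{k+1}$ at $(t_k,S(t_k))$ gives the first claim.

For (6.2), apply this to $\varphi(t',x)=EF(z,x+W(t-t'))$ with $z$ held fixed. Then treat the calibration sum in the same way. □

**Lemma 6.3.** *Let the initial time to the horizon be at most one and $\gtrsim1$. There is $s_*$ with $h^2\le s_*\lesssim h^2$ such that the following holds. Let $\sigma$ be a stopping time on the grid at which $s\ge s_*$. Suppose that, at the starting point and on all boxes before $\sigma$, $d$ is a normalized distance, $\mathcal A\varphi=0$, and (5.2) holds. Then*
$$E\pi(\sigma,S(\sigma))\lesssim1,\qquad|E\varphi(\sigma,S(\sigma))-E\varphi(0,S(0))|\lesssim h.$$
*The same is true conditionally on the past, from any starting point, and with $h$ replaced by any step size in $[1/(2m),m^{-1/2}]$.*

*Proof.* Let $F_0(y)=e^{-y^2/2}$ and $F_1(y)=(1+y^2)^{-1}$. We have $F_0''+yF_0'=-F_0$. Since $(F_1''+yF_1')/F_1\to-2$ as $|y|\to\infty$, there is an absolute $C_0\ge1$ with
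$$F_1''+yF_1'\le-\tfrac32F_1+C_0F_0.$$
Thus $F=F_0+F_1/(C_0M)$ satisfies $F''+yF'\le-(1-1/M)F$. Put
$$\varpi=s^{-1/2+1/M}F(d/\sqrt s).$$
For $s\ge h^2$ we have $\varpi\lesssim\pi\lesssim\varpi$ and $D_j\varpi\lesssim s^{-j/2}\varpi$. By (5.1),
$$\mathcal A\varpi\le-\frac\varpi{2Ms}+O\Big(\frac\varpi{\sqrt s}\Big)\le-\frac\varpi{4Ms}$$
for $s\le s_1$, with some $s_1\gtrsim1$.

Take $s_*=CM^Ch^2$ with $C$ large. For $s_*\le s\le s_1$, the process of Lemma 6.2 built from $\varpi$ lies between $\varpi/2$ and $2\varpi$. Its conditional increments are at most $-h^2\varpi/(8Ms)$. Since $\pi/s\lesssim1$ for $s\ge s_1/2$, optional stopping gives
$$E\Big[\pi(\sigma,S(\sigma))+h^2\sum_{t_k<\sigma}(\pi/s)(t_k,S(t_k))\Big]\lesssim1.$$
Now apply Lemma 6.2 to $\varphi$. The remainders are $\lesssim h^3(1+\pi/s)$, and $|\Phi-\varphi|\lesssim h(1+\pi)$. The last display bounds their total expectation by $O(h)$. □

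**Lemma 6.4.** *Let $V$ be tame and supported where $|x|\lesssim1$ and $\langle\Omega x,x\rangle\gtrsim1$. For $|c'|\lesssim1$,*
$$\big|EV(z)1\{|z|^2>c'\}-EV(Z)1\{|Z|^2>c'\}\big|\lesssim h.$$

*Proof.* The function $d=(c'-|x|^2)/(2\langle\Omega x,x\rangle^{1/2})$ is a normalized distance within some distance $r\gtrsim1$ of the support of $V$. Let
$$\varphi=EV(x+W(s))1\{|x+W(s)|^2>c'\},$$
and take $P_0$ from Lemma 5.1(b) with $\beta_0=V$. By Duhamel's formula, $\varphi-P_0$ is a time integral of Gaussian averages of the tame function $\mathcal AP_0$, so it is tame. Hence $\varphi$ is tame for $s\gtrsim1$ and satisfies (5.2) within distance $r$ of the support.

Apply Lemma 6.2 to the calibration sums until the remaining time is $s_1\gtrsim1$. Choose $s_1$ so small that, outside a negligible event, neither the sums nor $W$ move by more than $r/4$ in that time. If the current position is farther than $r/2$ from the support, both conditional expectations are negligible.

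Otherwise apply Lemma 6.3 until $s$ reaches $s_*$, stopping earlier in the negligible event of a move larger than $r/4$. At that time, $\varphi$ and the conditional expectation of $V(z)1\{|z|^2>c'\}$ differ by $O(\sqrt{s_*})$, unless $|d|\lesssim\sqrt{s_*}$. The latter event has probability $\lesssim\sqrt{s_*}\,E\pi\lesssim h$. □

**Proof of Theorem 2.1.** Let $M\ge M_m$.

*Step 1: reductions.* By Lemma 6.1(ii), we may alter either statistic by $O(h)$ outside an event of probability $O(h)$, at the cost of reducing $\eta$ by a constant factor.

Let $\xi_k$ be the centered version of
$$E[U_k1\{|U_k|\le M\}\mid\omega_k,\dots,\omega_{k-M+1}].$$
Project it on a finite-dimensional subspace with $L^2$ error at most $m^{-2}$. Add independent signs to all coordinates, scaled to have total norm $m^{-2}$. The resulting sequence is of the type considered above. By (2.1),
$$|\xi_k|\lesssim1,\qquad\nu_2(U_k-EU_k-\xi_k)\lesssim m^{-2}.\tag{6.3}$$
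Its long-run covariance is within $O(m^{-2})$ of $\Omega$ in trace norm. Indeed, (6.3) handles lags below $M$, and $\operatorname{Cov}(U_0,U_j)$ has trace norm at most $\nu_2(U_0)\nu_2(U_0-U_0^{(j)})$.

By the maximal ergodic inequality, outside an event of probability $O(1/m)$, the averages of $|U_k-EU_k-\xi_k|$ over $[1,m]$ and over every $(m,m+\ell]$ are at most $1/m$. Since $f(t)\ge t^2$, passing to $\xi_k$ changes $\sqrt{R_{m,T}}$ by at most $2h$. By (6.1), the new statistic is $\lesssim1$ outside a negligible event.

The eigenvalues of two self-adjoint Hilbert–Schmidt operators, padded with zeros, can be paired so that their $\ell^2$ distance is at most the Hilbert–Schmidt distance (Bhatia and Elsner (1994)). Lemma 6.1(i) therefore lets us take $\Omega$ to be the long-run covariance of $\xi_k$. We may also assume $c\lesssim1$. We must now compare
$$\sup_{t_k\le T}\frac{|S(t_k)-t_kz|^2}{f(t_k)}\qquad\text{and}\qquad\sup_{t\le T}\frac{|W(t)-tZ|^2}{f(t)}.$$
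The second variable has the law of $R_T$.

Outside a negligible event, the two ratios equal $|z|^2+O(h)$ and $|Z|^2+O(h)$ for all $t\ge m$. So we may assume $T\le m$. For $t\le t_*\le1$, they are $\lesssim t_*^{1-2\gamma}$. Choose $t_*\gtrsim1$ so small that this is far below $c$. On $[0,t_*]$, replace $f(t)$ by $f(\tilde t)$, where $\tilde t$ is a tame function of $t$ with $\max(t,t_*/2)\le\tilde t\le t_*$ that joins the identity smoothly at $t_*$. This has a negligible effect.

*Step 2: the boundary is met only at regular points.* Let $\Pi$ project on the eigenvectors of $\Omega$ with eigenvalues at least $\lambda_*$, where $\lambda_*\gtrsim1$ will be small. Put $\Pi^\perp=I-\Pi$ and $\theta=\operatorname{tr}(\Pi^\perp\Omega)$.

The hypothesis on $c$ gives $P(|Z|^2\le cx_T^{2\gamma-1})\ge\eta$. With $\Delta=\eta^3/18$, we have $P(|\Pi Z|^2\le2\Delta)\le\eta/3$, because $\lambda_1\ge\eta$. For small $\lambda_*$, Chebyshev's inequality gives $P(|\Pi^\perp Z|^2<\theta-\Delta)\le\eta/3$. Hence $cx_T^{2\gamma-1}\ge\theta+\Delta$.

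The original threshold is $f(t)=t(1+t)x_t^{2\gamma-1}$, and $x_t^{2\gamma-1}$ decreases in $t$. Thus the modified threshold satisfies
$$cf(t)\ge\theta t(1+t)+20\delta L^2,\qquad0\le t\le T,\tag{6.4}$$
for some $\delta\gtrsim1$ that does not depend on $\lambda_*$.

Append to the monitoring increments a coordinate of independent fair signs, and to $W$ a standard Brownian coordinate. Write states as $x=(x_0,\bar x)$. For $\zeta=(z,w)$ define
$$\mathcal Q=|\bar x|^2-2t\langle\bar x,z\rangle+t^2\Big(c+\frac w{\sqrt{1+T}}\Big)-cf(t),\qquad G=\psi(L^{-3/2}\mathcal Q)+\frac{x_0}m.$$
At $w=w_T(z):=\sqrt{1+T}(|z|^2-c)$, we have $\mathcal Q=|\bar x-tz|^2-cf(t)$. Treating $w$ as a separate parameter will make the bounds uniform in $T$.

For a large $K_0\lesssim1$, define
$$\begin{aligned}
\mathcal Z_i&=\big\{z\colon|z|<iK_0,\ \big||\Pi^\perp z|^2-\theta\big|<i\delta\big\},\\
\mathcal T_i&=\big\{(t,x)\colon|x|\le iK_0\sqrt L,\ \big||\Pi^\perp\bar x|^2-t\theta\big|+L|\langle\Pi^\perp\bar x,z\rangle|\le i\delta L^2\big\}.
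\end{aligned}$$
Call $\zeta$ *admissible* if $z\in\mathcal Z_2$ and $|w-w_T(z)|<2\delta\sqrt{1+T}$. For such $\zeta$, the global bound on $G_0$ required in Section 5.2 holds.

We claim that all points of $\mathcal T_4$ are regular for a suitable $K\lesssim1$. Only the region $|\mathcal Q|\le2L^{3/2}$ matters for derivatives. There, each of
$$|\bar x|^2,\qquad t\langle\bar x,z\rangle,\qquad c(t^2-f(t)),\qquad t^2w/\sqrt{1+T}$$
is $\lesssim L^{3/2}$, the last because the others are. The same holds for their scaled derivatives, so $[G]_J\lesssim1$.

If also $|G|<1/K$ with $K$ large, then $|\mathcal Q|\le\delta L^2$. It follows that
$$|\bar x-tz|^2\ge cf(t)-3\delta L^2,\qquad|\Pi^\perp(\bar x-tz)|^2\le\theta t(1+t)+10\delta L^2.$$
By (6.4), $|\Pi(\bar x-tz)|^2\ge\delta L^2$. Hence $a\ge4\lambda_*\delta$, which proves the claim.

For a Brownian motion started in $\mathcal T_2$, the changes in $|\Pi^\perp\bar x|^2-t\theta$ and $\langle\Pi^\perp\bar x,z\rangle$ are $\lesssim\sqrt{\lambda_*}L$ and $\lesssim\sqrt{\lambda_*L}$, outside a negligible event. This follows from Gaussian tail bounds and the martingale estimate in Lemma 6.1(i). For small $\lambda_*$, the path therefore stays in $\mathcal T_3$. For large $K$, the $1/K$-neighborhood of $\mathcal T_3$ lies in $\mathcal T_4$. Thus every point of $\mathcal T_2$ is safe.

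Finally,
$$P\{z\in\mathcal Z_1\text{ and }(t_k,S(t_k))\in\mathcal T_1\text{ for all }t_k\le T\}\ge1-O(h).\tag{6.5}$$
The norm conditions follow from (6.1). They imply the other condition in $\mathcal T_1$ beyond some time $\lesssim1$. Up to that time, $(Z,W)$ satisfies the remaining conditions with $\delta/8$ in place of $\delta$, outside a negligible event. Applying (6.2) to smooth cutoffs transfers them, with $\delta/2$, to $(z,S)$ at $O(1)$ equally spaced times. Inequality (6.1) controls the increments in between.

*Step 3: the monitoring sample.* Take $w=w_T(z)$. Let $\sigma$ be the first grid time at which $G(t,S(t),\zeta)\ge-K_2h/\sqrt L$. Choose $K_2\lesssim1$ so large that $G<0$ on every earlier box based in $\mathcal T_1$. Let $\sigma^*$ be the hitting time of $\{G=0\}$ for $(Z,W)$.

Both stopping rules correspond to perturbations of $c$ by $O(h)$. By Lemma 6.1(ii), it suffices to prove
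$$|P(\sigma\le T)-P(\sigma^*\le T)|\lesssim h.\tag{6.6}$$
Put $p_T(z)=P(\sigma^*\le T\mid Z=z)=u(0,0,z,w_T(z))$.

On $\{z\in\mathcal Z_1\}$, let $\sigma'$ be the earliest of three times: $\sigma$, the first exit from $\mathcal T_1$, and the last grid time with $s\ge s_*$ in terminal units. Up to $T/2$, Proposition 5.1 gives $D_ju\lesssim L^{-j/2}$. The remainders in Lemma 6.2 then sum to $O(h\int_0^\infty L^{-3/2}dt)=O(h)$. After $T/2$, apply Lemma 6.3 in terminal units, with step size $h/\sqrt{1+T}$. Together these give
$$E[u(\sigma',S(\sigma'),\zeta)\mid\mathcal F_0]=p_T(z)+O(h).$$

We compare this stopped value with $1\{\sigma\le T\}$ in the three cases.

- An exit from $\mathcal T_1$ has probability $O(h)$ by (6.5).
- Otherwise, if $\sigma'=\sigma$, the boundary is within spatial distance $O(h)$ along the gradient. Thus $1-u\lesssim h(1+\pi)$, where $\pi$ is needed only after $T/2$. By Lemma 6.3 this has expectation $O(h)$.
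- In the last case, $u$ and the conditional probability of $\{\sigma\le T\}$ are negligible unless $|d|\lesssim\sqrt{s_*}$. That event has probability $\lesssim\sqrt{s_*}\,E\pi\lesssim h$.

Hence $P(\sigma\le T)=Ep_T(z)+O(h)$.

*Step 4: the calibration sample.* Let $\varsigma$ be a tame cutoff equal to one on $\mathcal Z_1$ and supported in $\mathcal Z_2$. It remains to compare $E(\varsigma p_T)(z)$ with $E(\varsigma p_T)(Z)$. Fix a large $T_1\lesssim1$. If $T\le T_1$, then $\varsigma p_T$ is tame by Proposition 5.1, and (6.2) applies.

If $T>T_1$, halve the horizon until it is at most $T_1$. This takes at most $1+\log_2m$ steps, so it is enough to treat $\varsigma(p_{T'}-p_{T'/2})$ for $T_1<T'\le T$.

A first crossing in $(T'/2,T']$ requires $G=0$ at such a time. Outside a negligible event, this forces $|w_{T'}(z)|\le K_3$, where $K_3\lesssim1$ does not depend on $T_1$. Take $T_1$ so large that $2K_3/\sqrt{T_1}<\delta/2$ and that (6.4) implies $c\ge\theta+10\delta$.

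Indicate the horizon in $u$ by a subscript, and set
$$V(z,w)=\varsigma(z)\,\chi\Big(\frac{|z|^2-c}\delta\Big)\chi\Big(\frac w{2K_3}\Big)\big[u_{T'}(0,0,z,w)-u_{T'/2}(0,0,z,w')\big],$$
where $w'=w\sqrt{(1+T'/2)/(1+T')}$. Both parameters are admissible on the support of $V$, so $V$ is tame by Proposition 5.1. On that support $|\Pi z|^2\ge7\delta$, and hence $\langle\Omega z,z\rangle\gtrsim1$. Up to a negligible error,
$$\varsigma(z)(p_{T'}-p_{T'/2})(z)=V(z,w_{T'}(z))=\int_{-2K_3}^{2K_3}\partial_wV(z,w)\,1\Big\{|z|^2>c+\frac w{\sqrt{1+T'}}\Big\}\,dw.$$
Apply Lemma 6.4 for each $w$ and integrate. This proves (6.6). □

**Proof of Theorem 3.1.** Take $M=b$, and approximate $(X_k\otimes X_k,Y_k\otimes X_k)$ as in Step 1 above. The score $U_k$ is the image of this pair under a linear map of norm $\lesssim1$. Such a map preserves (6.3) and the trace norm estimate that follows it. The proof of Theorem 2.1 therefore applies to $(U_k)$.

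The following statements hold outside an event of probability $O(h)$. By (6.1) and (6.3), $\hat C_X$ and $\hat C_{YX}$ have errors $O(h)$. The resolvent identity gives $|\hat\Psi-\Psi_\varrho|\lesssim h$. The CUSUMs of $\hat U_k$ and $U_k$ differ by $\hat\Psi-\Psi_\varrho$ applied to the CUSUM of $X_k\otimes X_k$. The latter is $\lesssim\sqrt{mf(\ell/m)}$ for all $\ell$. Thus $|\hat R_{m,T}-R_{m,T}|\lesssim h$.

By the Cauchy–Schwarz inequality, replacing the centered $\hat U_k$ by the bounded approximants $\xi_k$ changes $\hat\Omega$ by $O(h)$ in trace norm. The resulting estimator has bias $O(1/m)$ in trace norm. It is a sum of $2b+1$ averages of bounded, $2M$-dependent operators. Applying (6.1) to these operators and to their traces gives
$$|\hat\Omega-\Omega|+|\operatorname{tr}(\hat\Omega-\Omega)|\lesssim h.$$

Pair the eigenvalues as in Step 1. By Lemma 6.1(i), the variable defining $\hat c$ can be coupled to within $O(h)$ of $R_T$, outside a negligible event. Hence
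$$c_--O(h)\le\hat c\le c_++O(h),$$
where $c_\pm$ are the $(1-\alpha\pm h)$-quantiles of $R_T$, and $c_+=\infty$ if $\alpha\le h$. Apply Theorem 2.1 and Lemma 6.1(ii) at these deterministic endpoints. □

From here on, order symbols have their usual meaning.

**Proof of Theorem 3.2.** The preceding proof shows that $\hat c$ and $\hat\Psi$ are bounded in probability. Fix a finite $t_2\in(t_1,T]$ and let $\ell=\lfloor t_2m\rfloor$. By the ergodic theorem and stationarity, the CUSUM of the $\hat U_k$ at lag $\ell$ equals
$$(\ell-k^*+1)(\Psi^*-\Psi)C_X+o_P(m).$$
Thus $\hat R_{m,T}\to\infty$ in probability. □

**Proof of Proposition 4.1.** Here $R_{m,1}$ has the law of $\max_{\ell\le m}B_1^2(\ell/(m+\ell))$. The grid spacings lie between $1/(4m)$ and $1/m$. With positive probability, $|B_1|$ first reaches $\sqrt c$ before time $1/4$.

By the strong Markov property, the following event then has conditional probability bounded below: the path is inside $(-\sqrt c,\sqrt c)$ at the next grid point, and is inside at distance at least $m^{-1/2}$ from the endpoints at the one after. From there it remains inside until time $1/2$ with probability at least a constant times $m^{-1/2}$. On the intersection of these events, $R_1>c\ge R_{m,1}$ almost surely. □

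**Proof of Proposition 4.2.** Fix $n$ and orthonormal functions $v_1,\dots,v_n$. Let $X_k$ be centered Gaussian in their span, with independent coordinates of variances $1+\vartheta,1,\dots,1$, where $\vartheta=2\sqrt{n/m}$. Let
$$Y_k=(\langle X_k,v_1\rangle+e_k)v_1,$$
with independent standard normal errors $e_k$. The leading eigenvalues for $X_k$ and $Y_k$ are simple. The errors ensure that the scores of Section 3 have $\lambda_1\ge1$, and Gaussian tails give $M_m=O((\log m)^2)$.

Let $\hat v$ be the first sample eigenfunction, with its sign chosen so that $u=\langle\hat v,v_1\rangle\ge0$. As $m\to\infty$, $\sqrt m(\hat C_X-I)$ converges in law to $2\sqrt n\,v_1\otimes v_1$ plus a matrix from the Gaussian orthogonal ensemble with off-diagonal variance one. So $u$ converges in law to the corresponding overlap $u_n$. For a spike of size $2\sqrt n$, $u_n^2\to3/4$ in probability as $n\to\infty$ (Benaych-Georges and Nadakuditi (2011)).

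Since $\hat v$ is an eigenvector of $\hat C_X$, the calibration estimate of the projected slope is $u+O_P(m^{-1/2})$. Given the calibration sample, the monitoring estimate is centered at
$$\frac{(1+\vartheta)u}{1+\vartheta u^2}=u+\vartheta u(1-u^2)+O(1/m).$$
At lag $\ell=\lfloor m\min(T,1)\rfloor$, $\sqrt m$ times the difference of the two estimates therefore converges in law to
$$2\sqrt n\,u_n(1-u_n^2)+N_n,$$
where $EN_n^2\le1+2/\min(T,1)$.

The estimated eigenvalue tends to one, and the estimated score variance is $2-u^2+o_P(1)$. Hence the limit in law of $m$ times the detector diverges in probability as $n\to\infty$. At this lag, $m$ times the threshold converges to a constant. Taking $n$ large completes the proof. □

## References

Aue, A., Hörmann, S., Horváth, L., and Hušková, M. (2014). Dependent functional linear models with applications to monitoring structural change. *Statistica Sinica* **24**, 1043–1073.

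Aue, A., Rice, G., and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *Journal of the Royal Statistical Society, Series B* **80**, 509–529.

Benaych-Georges, F. and Nadakuditi, R.R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics* **227**, 494–521.

Berkes, I., Liu, W., and Wu, W.B. (2014). Komlós–Major–Tusnády approximation under dependence. *The Annals of Probability* **42**, 794–817.

Bhatia, R. and Elsner, L. (1994). The Hoffman–Wielandt inequality in infinite dimensions. *Proceedings of the Indian Academy of Sciences, Mathematical Sciences* **104**, 483–494.

Boniece, B.C., Horváth, L., and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

Caffarelli, L., Nirenberg, L., and Spruck, J. (1984). The Dirichlet problem for nonlinear second-order elliptic equations I. *Communications on Pure and Applied Mathematics* **37**, 369–402.

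Chu, C.-S.J., Stinchcombe, M., and White, H. (1996). Monitoring structural change. *Econometrica* **64**, 1045–1065.

Denisov, D., Tarasov, A., and Wachtel, V. (2026). Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.

Forcina, D., Lepore, A., and Paynabar, K. (2026). Statistical process monitoring of functional linear models. arXiv:2611.32936.

Gobet, E. and Menozzi, S. (2010). Stopped diffusion processes: boundary corrections and overshoot. *Stochastic Processes and their Applications* **120**, 130–162.

Gordin, M.I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady* **10**, 1174–1176.

Götze, F. and Zaitsev, A.Yu. (2011). Estimates for the rate of strong approximation in Hilbert space. *Siberian Mathematical Journal* **52**, 628–638.

Jirak, M. (2018). Rate of convergence for Hilbert space valued processes. *Bernoulli* **24**, 202–230.

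Karmakar, S. and Wu, W.B. (2020). Optimal Gaussian approximation for multiple time series. *Statistica Sinica* **30**, 1399–1417.

Keener, R. (2013). Improving Brownian approximations for boundary crossing problems. *Bernoulli* **19**, 137–153.

Kohn, J.J. and Nirenberg, L. (1967). Degenerate elliptic-parabolic equations of second order. *Communications on Pure and Applied Mathematics* **20**, 797–872.

Kuelbs, J. and Kurtz, T. (1974). Berry–Esseen estimates in Hilbert space and an application to the law of the iterated logarithm. *The Annals of Probability* **2**, 387–407.

Kushner, H.J. (1984). *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, Cambridge.

Kutta, T. and Kokoszka, P. (2025). Monitoring of functional time series. *Bernoulli* **31**.

Ladyženskaja, O.A., Solonnikov, V.A., and Ural'ceva, N.N. (1968). *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society, Providence.

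Nagaev, S.V. (1970). On the speed of convergence in a boundary problem I, II. *Theory of Probability and its Applications* **15**, 163–186, 403–429.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability* **22**, 1679–1706.

Senatov, V.V. (1981). Some lower estimates of the rate of convergence in the central limit theorem in Hilbert space. *Soviet Mathematics Doklady* **23**, 188–192.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Advances in Applied Probability* **11**, 701–719.

Yurinskii, V.V. (1982). On the accuracy of normal approximation of the probability of hitting a ball. *Theory of Probability and its Applications* **27**, 280–289.

Zhang, Y., Kutta, T., and Shao, X. (2026). Online change-point monitoring for object-valued time series. arXiv:2609.10889.
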